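# The Worst-Case Price of Dropping the Rest Label Description Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

A label distribution splits into its **highest label** and its **rest label description degrees**. Wang and Geng [2021] argued from upper bounds that classification needs both parts. We determine how much is lost when all or some of the second part is dropped.

A learner sees a summary of each training label distribution and may output any randomized classifier. Its expected error must be within a factor $c$ of the best error in a hypothesis class, up to a term that vanishes uniformly over all problems. For maximum entropy classifiers with $m$ labels, in any dimension, we show that the optimal $c$ is the value of a one-point game. It is $2$ for the highest label, even if the ranking of all labels is added. It is $(1-1/m)(1+1/k)$ for the $k$ highest labels with their degrees, when $m\ge(k+1)^2$. For a deterministic summary it is $1$ only if nothing is dropped. Finally, an example shows that exact minimization of the LDL-HR objective, at its recommended parameters, has a factor above $22$, although it uses every degree.

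## 1 Introduction

Label Distribution Learning (LDL) describes an instance by a probability vector over the labels [Geng, 2016]. When the task is classification, it is tempting to keep only the highest label. Wang and Geng [2021] proposed LDL-HR, which fits the highest label and also the rest label description degrees. They proved error bounds for each part and concluded that both are necessary.

However, upper bounds cannot establish necessity. Indeed, the highest label is the Bayes classifier, so on a fixed problem it is all that an unrestricted learner eventually needs. The rest degrees matter when the learner has to choose which examples to get wrong, because they give the cost of each mistake. This paper measures their value by the **optimal approximation factor** against the best classifier in a class, in the distribution-free setting.

| What the learner sees | Optimal factor | Conditions |
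|---|---|---|
| Highest label | $2$ | $m\ge2$ |
| Also the ranking and the normalized rest degrees | $2$ | $m\ge 2$ |
| $k$ highest labels with their degrees | $(1-\frac1m)(1+\frac1k)$ | $m\ge(k+1)^2$ |
| $k$ highest labels with their degrees | in $[1+\frac1{2k+1},\,1+\frac1k]$ | $m\ge k+2$ |
| Majority of three votes | $9/8$ | $m=2$ |
| Any deterministic summary | $1$ if and only if it is injective | $m\ge2$ |

*Table 1: Optimal factors of randomized, possibly improper learners against the maximum entropy classifiers.*

Reduced supervision has been studied from other angles. Cotter *et al.* [2021] bound the risk of training on hard teacher labels. Zhao and Zhu [2023] compare hard and soft labels on finite domains. Sugiyama and Uchida [2025] add supervision on the non-highest labels and bound the error by a divergence from the true distribution. Cheng *et al.* [2022] and Cheng and Duchi [2025] analyze the efficiency and robustness of aggregated votes. To our knowledge, the optimal factors have not been determined before.

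The closest work is that of Blanc [2026] on binary learning with malicious noise. His Theorem 1 implies the upper bound $2$ for $m=2$: regard as corrupted the examples on which the best classifier misses the highest label. He also reduces learning to a pointwise rule by minimax, obtains faster rates at a slightly larger constant, and shows that improper outputs are needed. We follow that general scheme.

Predicting in proportion to squares goes back to Cesa-Bianchi *et al.* [1999]. The constants $3$ and $2$ also occur in strategyproof classification [Meir *et al.*, 2012], voting [Anshelevich and Postl, 2017] and density estimation [Bousquet *et al.*, 2019]. Our learner combines exponential weights [Freund and Schapire, 1997] with ideas from partial monitoring [Rustichini, 1999; Lattimore and Szepesvári, 2020].

We make three contributions. First, we characterize the optimal factor of every deterministic summary, for any number of labels. Second, we derive the entries of Table 1, which prove the necessity claim of Wang and Geng [2021] in a quantitative form. Third, we give examples that separate proper learners, and LDL-HR itself, from these optima. All proofs are in the **Supplementary Material** at the end.

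## 2 Preliminaries

### 2.1 Notations

Let $[m]$ be the label set, $m\ge2$, and let $\Delta$ be the probability simplex, with vertices $e_1,\dots,e_m$. A **problem** consists of a distribution of instances $x\in\mathcal X$ and a label distribution $D_x\in\Delta$ for each instance. Ties between labels are broken in favor of the smallest index.

For $p,D\in\Delta$, let $\ell(p,D)=1-\langle p,D\rangle$. A randomized classifier $f:\mathcal X\to\Delta$ has error
$$R(f)=\mathbb E\,\ell(f(x),D_x).$$
This is the error probability used by Wang and Geng [2021]. A classifier $h:\mathcal X\to[m]$ is identified with $x\mapsto e_{h(x)}$. For a class $\mathcal H$ of classifiers, let $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$. Let $\Pi(n)$ be the largest number of labelings that $\mathcal H$ induces on $n$ instances. We assume the usual measurability of maps, suprema and selections.

Call $\mathcal H$ **regular** if $\ln\Pi(n)=o(n)$ and there is an infinite set $\mathcal X_0$ on which $\mathcal H$ realizes all $m$ constant classifiers.

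The maximum entropy classifiers $x\mapsto\arg\max_j w_j\cdot x$ on $\mathbb R^q$ form a regular class $\mathcal H_{\rm ME}$ for every $q\ge1$. An open ray serves as $\mathcal X_0$. A labeling of $n$ instances is determined by $n\binom m2$ homogeneous linear inequalities in $mq$ parameters, so Sauer's lemma gives $\Pi(n)\le(nm^2)^{mq}$.

### 2.2 Summaries and Classification

A **summary** is a deterministic map $\varphi$ on $\Delta$. Its **fibers** are the sets $\varphi^{-1}(z)$. A learner receives $n$ independent pairs $(x_i,\varphi(D_{x_i}))$ and outputs a randomized classifier $f_n$. It **achieves the factor** $c\ge1$ if
$$\limsup_{n\to\infty}\ \sup_{\text{problems}}\big(\mathbb E R(f_n)-c\cdot\mathrm{OPT}\big)\le0 .$$
The **optimal factor** is the least $c$ that some learner achieves. As in agnostic PAC learning, the hardest problem may depend on $n$.

## 3 The Optimal Factor

This section first reduces the optimal factor to a game without instances. It then solves the game for the highest label and for summaries that keep part of the rest degrees.

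### 3.1 A One-Point Game

A **witness** is a finitely supported random pair $(Y,D)\in[m]\times\Delta$ such that $Y$ is independent of $\varphi(D)$. Define
$$A=1-\mathbb E D(Y),\qquad B=1-\max_j\mathbb E D(j).$$
Thus $A$ is the error of a competitor who predicts $Y$, and $B$ is the least error possible with no information. Let $c(\varphi)$ be the least $c\ge1$ such that $B\le cA$ for all witnesses, or $\infty$ if there is none.

**Theorem 1.** *For every summary $\varphi$ and every regular class $\mathcal H$, the optimal factor is $c(\varphi)$.*

By Theorem 1, all regular classes are equally hard in this sense. The factor depends only on what the summary hides. Upper bounds on $c(\varphi)$ come from the dual form of the game.

**Lemma 1.** *Let $1\le c<\infty$. Then $c(\varphi)\le c$ if and only if for every $\pi\in\Delta$ there is $p=p(\pi)\in\Delta$ such that*
$$\sum_y\pi_y\,\ell(p,D_y)\le c\sum_y\pi_y\big(1-D_y(y)\big)\tag{1}$$
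*for all $D_1,\dots,D_m$ lying in a common fiber.*

### 3.2 Learn from the Highest Label

Let $z$ be the highest label of $D$. The **normalized rest degrees** are $D(j)/(1-D(z))$ for $j\ne z$, defined arbitrarily if $D(z)=1$.

**Theorem 2.** *For every $m\ge2$, the highest label has $c(\varphi)=2$. The value remains $2$ if the summary also contains the ranking of all labels and the normalized rest degrees. In both cases, Eq. (1) holds with $c=2$ and $p_j=\pi_j^2/\|\pi\|_2^2$.*

The second summary omits a single number, the degree of the highest label. In the worst case it is still no better than the highest label alone.

In practice the highest label is often estimated by voting, which makes the observation random. For odd $r$, let $M_r(t)=\mathbb P(\mathrm{Bin}(r,t)>r/2)$.

**Theorem 3.** *Let $m=2$, let $\mathcal H$ be regular, and let $r\ge3$ be odd. Suppose that each training instance $x$ comes with the majority of $r$ independent draws from $D_x$. Then the optimal factor is*
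$$\kappa_r=\max_{0<t\le1}M_r(t)/t .$$
*In particular, $\kappa_3=9/8$, $\kappa_r<2$, and $\kappa_r\to2$ as $r\to\infty$.*

A single vote is ordinary agnostic learning and has factor $1$. Replacing it by the majority of three votes therefore worsens the best distribution-free factor.

### 3.3 Learn from Part of the Rest Degrees

Let $\varphi_k$ report the $k$ highest labels together with their degrees. It is injective for $k\ge m-1$.

**Theorem 4.** *Let $1\le k\le m-2$. Then*
$$1+\frac1{2k+1}\le c(\varphi_k)\le1+\frac1k .$$
*Moreover,*
$$c(\varphi_k)\ge\Big(1-\frac1m\Big)\Big(1+\frac1k\Big),$$
*with equality if and only if $m\ge(k+1)^2$.*

For $k=1$ and $m\ge4$ the factor is $2-2/m$. So with many labels, the degree of the highest label is also of little use by itself. Yet this degree and the summary of Theorem 2 together determine $D$ and give factor $1$.

For a general summary, let $\delta(\varphi)$ be the supremum of $\|D-D'\|_\infty$ over pairs in a common fiber.

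**Theorem 5.** *For every summary, with $\delta=\delta(\varphi)$,*
$$\frac1{1-\delta/8}\le c(\varphi)\le\frac1{1-\delta}.$$
*In particular, $c(\varphi)=1$ if and only if $\varphi$ is injective.*

Theorem 5 also prices storage. For an integer $1\le s\le m$, a summary with factor at most $1+1/(8s)$ must separate the uniform distributions on $s$-sets, so it takes at least $\binom ms$ values. Rounding all degrees down to multiples of $1/(s+1)$ takes at most $\binom{m+s+1}{m}$ values and has factor at most $1+1/s$.

## 4 Generalization

We now describe a learner that attains $c=c(\varphi)<\infty$. Fix $\gamma\in(0,1]$, and set $c'=c+\gamma$ and $\eta=\gamma/(c+c'^2)$.

Given $x_1,\dots,x_n$ with summaries $z_1,\dots,z_n$, give weight $1$ to each labeling $v\in[m]^n$ induced by $\mathcal H$. For $t=1,\dots,n$, do the following.

1. Let $\pi_t(y)$ be the fraction of the total weight on labelings with $v_t=y$. Set $p_t=p(\pi_t)$, as in Lemma 1.
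2. Compute $g_t(y)=\sup_{D\in\varphi^{-1}(z_t)}\big[\ell(p_t,D)-c'(1-D(y))\big]$.
3. Multiply the weight of each $v$ by $\exp(\eta g_t(v_t))$.

The vector $p_t$ depends only on $x_1,\dots,x_n$ and $z_1,\dots,z_{t-1}$. Let $f^{(t)}(x)$ be its value when the procedure is rerun with $x_t$ replaced by $x$. The output is $f_n=\frac1n\sum_tf^{(t)}$. We do not claim that this learner is computationally efficient.

**Theorem 6.** *For every class $\mathcal H$, every problem and every $n$, this learner satisfies*
$$\mathbb E R(f_n)\le(c+\gamma)\,\mathrm{OPT}+\frac{5c^2\ln\Pi(n)}{\gamma n}.$$
*The bound also holds if the label distribution is random given the instance.*

For $\mathcal H_{\rm ME}$ and the highest label, the last term is at most $20mq\ln(nm^2)/(\gamma n)$. Over general classes, its order cannot be improved.

**Theorem 7.** *Let $m=2$, $\gamma\in(0,1/2]$, $N\ge(7/\gamma)^4$ and $n\ge\ln N/(8\gamma^2)$. There is a class of $N$ classifiers such that every learner that sees only highest labels has a problem with*
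$$\mathbb E R(f_n)\ge(2+\gamma)\,\mathrm{OPT}+\frac{\ln N}{20\gamma n}.$$

## 5 Examples

### 5.1 Proper Learners

The learner above generally leaves the class. For $q\ge2$ this is unavoidable.

**Theorem 8.** *A learner that sees only highest labels and outputs a possibly random member of $\mathcal H_{\rm ME}$ on $\mathbb R^q$ achieves no factor below $3-2/(q+1)$. Minimizing the empirical 0/1 loss on the highest labels achieves the factor $3$.*

### 5.2 The LDL-HR Objective

Write $s_W(x)$ for the softmax of $(w_j\cdot x)_j$, write $z_i$ for the highest label of $x_i$, and let $\ell_\rho(u)=\max\{0,1-u/\rho\}$. LDL-HR minimizes
$$\frac{\lambda_1}2\|W\|_F^2+\sum_i\Big[\|s_W(x_i)-e_{z_i}\|_1+\sum_{j\ne z_i}\Big(\lambda_2\ell_\rho\big(s_W(x_i)_{z_i}-s_W(x_i)_j\big)+\lambda_3\big|s_W(x_i)_j-D_{x_i}(j)\big|\Big)\Big]$$
and predicts the label with the largest output.

**Theorem 9.** *Let $m=2$ and $q=1$. Fix $\lambda_1>0$, $\lambda_2,\lambda_3\ge0$ and $\rho\in(0,1]$. A learner that returns a global minimizer of this objective achieves no factor below $1+2G/C$ against $\mathcal H_{\rm ME}$, where*
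$$C=1+\lambda_2+\frac{\lambda_3}2,\qquad G=\max\Big\{1+\frac{\lambda_2}\rho+\frac{\lambda_3}2,\ \ 2+\lambda_2+\frac{\lambda_2}\rho\Big\}.$$

The bound is always at least $3$. It exceeds $22$ at the values $\lambda_2=\lambda_3=0.1$ and $\rho=0.01$ suggested by Wang and Geng [2021].

Poor factors for surrogate losses are a known phenomenon [Ben-David *et al.*, 2012]. Here no fixed weight on the rest degrees brings LDL-HR down to the factor $2$, which is attainable without them. This is a worst-case statement and does not contradict the reported experiments.

## 6 Conclusion

For regular classes, dropping the rest label description degrees costs a factor of exactly $2$ in distribution-free error. Keeping the $k\le m-2$ highest degrees reduces the factor to $1+\Theta(1/k)$, and no lossy deterministic summary reduces it to $1$. We leave open a closed form for $c(\varphi_k)$ when $k+2\le m<(k+1)^2$, and the factor for votes among more than two labels.

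## Supplementary Material

### A Proof of Lemma 1

Suppose that Eq. (1) can always be satisfied. Take a witness, let $\pi$ be the law of $Y$, and let $p=p(\pi)$. Given $\varphi(D)=z$, the label $Y$ still has law $\pi$ and $D$ lies in the fiber of $z$. Averaging Eq. (1) gives $B\le\mathbb E\ell(p,D)\le cA$.

Conversely, suppose $c(\varphi)\le c$ and fix $\pi$. Each tuple $(D_1,\dots,D_m)$ in a common fiber defines a closed set of $p\in\Delta$ satisfying Eq. (1). By compactness, it suffices to satisfy finitely many tuples at once. By the minimax theorem, it then suffices to satisfy each mixture of them.

Draw a tuple from the mixture, draw $Y\sim\pi$ independently, and put $D=D_Y$. The summary of $D$ is determined by the tuple, so this is a witness. Minimized over $p$, the averaged left side of Eq. (1) is $B$. The averaged right side is $cA\ge B$. ∎

### B Proof of Theorem 6

Fix $t$ and any $D_1,\dots,D_m$ in the fiber of $z_t$. Put $a_y=\ell(p_t,D_y)$, $b_y=1-D_y(y)$ and $u_y=a_y-c'b_y$. Since $a_y,b_y\in[0,1]$, we have $\eta u_y\le1$ and $u_y^2\le a_y+c'^2b_y$. Using $e^u\le1+u+u^2$ for $u\le1$, and then Eq. (1),
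$$\sum_y\pi_t(y)e^{\eta u_y}\le1+\eta\big[(1+\eta)c-c'+\eta c'^2\big]\sum_y\pi_t(y)b_y=1 .$$
Taking the supremum over each $D_y$ shows that the total weight never increases. Hence, for every $h\in\mathcal H$,
$$\sum_t\big[\ell(p_t,D_{x_t})-c'(1-D_{x_t}(h(x_t)))\big]\le\sum_tg_t(h(x_t))\le\frac{\ln\Pi(n)}\eta .$$

Exchanging the $t$-th example with an independent test example shows that $\mathbb E\ell(p_t,D_{x_t})=\mathbb E R(f^{(t)})$. Take expectations, divide by $n$, and use $c+c'^2\le5c^2$. No step required the label distribution to be a function of the instance. ∎

### C Proof of Theorem 1

The upper bound follows from Theorem 6 with $\gamma=\sqrt{\ln\Pi(n)/n}$ for large $n$. The lower bound follows from the next lemma, which also allows random observations.

**Lemma 2.** *Let $\mathcal H$ be regular. Let $(Y,D)$ be finitely supported, and suppose that the observation generated from $D$ is independent of $Y$. If $B>cA$, then no learner achieves the factor $c$.*

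*Proof.* Fix $n$ and let $x$ be uniform on $U$ points of $\mathcal X_0$. Draw $Y$ once. Then draw the $D_x$ independently from the law of $D$ given $Y$. The classifier that equals $Y$ on $\mathcal X_0$ shows that $\mathbb E\,\mathrm{OPT}\le A$.

The $n$ training instances and the test instance $x$ are distinct with probability at least $1-(n+1)^2/U$. Condition on distinct values for them. Given $Y$, the observations are independent of $D_x$, and their joint law does not depend on $Y$. So the learner's prediction is independent of $D_x$, which has the law of $D$. Its expected loss is therefore at least $B$.

For large $U$, the average of $\mathbb E R(f_n)-c\,\mathrm{OPT}$ over these problems is at least $(B-cA)/2$. Thus, for every $n$, some problem attains this gap. ∎

### D Proof of Theorem 2

Note that Eq. (1) is equivalent to
$$\sum_y\pi_y\big[cD_y(y)-\langle p,D_y\rangle\big]\le c-1.\tag{2}$$

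**Upper bound.** Let $D$ have highest label $z$. If $y=z$, then $2D(y)-\langle p,D\rangle\le2-p_z$. If $y\ne z$, then $D(y)\le D(z)$ and $D(y)\le1/2$, so
$$2D(y)-\langle p,D\rangle\le(2-p_y-p_z)D(y)\le1-\tfrac12(p_y+p_z).$$
Hence, for $c=2$, the left side of Eq. (2) is at most $1+\pi_z-\frac12(p_z+\langle\pi,p\rangle)$.

Let $S=\|\pi\|_2^2$ and $p_j=\pi_j^2/S$. Cauchy–Schwarz gives $\sum_j\pi_j^3\ge S^2$, so $\langle\pi,p\rangle\ge S$. Therefore $p_z+\langle\pi,p\rangle\ge\pi_z^2/S+S\ge2\pi_z$, which proves Eq. (2).

**Lower bound.** Let $Y$ and $z$ be independent and uniform on $\{1,2\}$, and let $z'=3-z$. For small $\tau>0$, put
$$D=\begin{cases}(1-\tau)e_z+\tau e_{z'}&\text{if }Y=z,\\ (\frac12+\tau)e_z+(\frac12-\tau)e_{z'}&\text{otherwise.}\end{cases}$$
The highest label, the ranking and the normalized rest degrees depend only on $z$. This witness has $A=1/4+\tau$ and $B=1/2$. Let $\tau\to0$. ∎

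### E Proof of Theorem 5

**Lower bound.** Take $D_1,D_2$ in a common fiber and a label $a$ with $D_1(a)-D_2(a)=\delta'>0$. Some label $b\ne a$ has $D_2(b)\ge D_1(b)$. Let $Y$ be uniform on $\{a,b\}$.

With probability $1/3$, let $D=D_1$ if $Y=a$ and $D=D_2$ if $Y=b$. Otherwise, draw $D\in\{e_a,e_b\}$ independently of $Y$, with probabilities chosen so that $\mathbb ED(a)=\mathbb ED(b)$. This is possible because the first case contributes at most $1/3$ to each mean.

The common mean is at least $1/3$, and no other mean exceeds $1/3$. So $1/2\le B\le2/3$, and
$$B-A=\tfrac1{12}\big(D_1(a)-D_2(a)+D_2(b)-D_1(b)\big)\ge\delta'/12\ge B\delta'/8 .$$
Let $\delta'\to\delta$.

**Upper bound.** Assume $\lambda=1-\delta>0$. Take a witness with $Y\sim\pi$, and let $y$ range over the support of $\pi$. Put $M_y=\mathbb E[D\mid Y=y]$. The summary has the same law for all $y$, so $\|M_y-M_{y'}\|_\infty\le\delta$.

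Define $u_y=(M_y(y)-\delta)_+/\lambda$. Then $M_{y'}(y)\ge\lambda u_y$ for all $y,y'$. If $u_{y_0}>0$ for some $y_0$, summing the coordinates of $M_{y_0}$ gives $1\ge\delta+\lambda\sum_yu_y$. In any case, $\sum_yu_y\le1$.

Whenever $u_y>0$, we also have $1-B\ge\mathbb ED(y)\ge\lambda u_y+\delta\pi_y$. Since $(\lambda u+\delta v)(\delta u+\lambda v)\ge uv$ for $u,v\ge0$,
$$\sum_y\pi_yu_y\le(1-B)\sum_y(\delta u_y+\lambda\pi_y)\le1-B .$$
Thus $1-A=\sum_y\pi_yM_y(y)\le\delta+\lambda(1-B)$, that is, $A\ge\lambda B$. ∎

### F Proof of Theorem 4

Put $K=k+1$. Unreported degrees lie in $[0,1/K]$, so Theorem 5 gives $c(\varphi_k)\le1+1/k$.

**Lower bounds.** For a $k$-set $S$ and $j\notin S$, let $U_{S,j}$ be the uniform distribution on $S\cup\{j\}$. We treat its summary as determined by $S$. To justify this, give the labels of $S$ degree $1/K+\tau$ and give $j$ degree $1/K-k\tau$. The values $A$ and $B$ below are then limits as $\tau\to0$. In each construction, the choice between cases is independent of $Y$.

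(i) Let $Y$ be uniform on $\{1,2\}$. With probability $1/(k+2)$, let $D=(e_1+e_2)/2$. Otherwise let $D=U_{\{3,\dots,k+2\},Y}$. Each of the first $k+2$ labels has mean degree $1/(k+2)$, and $\mathbb ED(Y)=3/(2(k+2))$. So $B/A=1+1/(2k+1)$.

(ii) Let $Y$ be a uniform label and $S$ an independent uniform $k$-set. Let $D=U_{S,j}$, where $j=Y$ if $Y\notin S$, and $j$ is uniform outside $S$ otherwise. Then $B=1-1/m$ and $A=1-1/K$, so $B/A=(1-1/m)(1+1/k)$.

(iii) Suppose $m<K^2$, and choose $\alpha\in(1/K,K/m)$. Let $Y=1$ with probability $\alpha$, and let $Y$ be uniform on $\{2,\dots,m\}$ otherwise. With probability $w$, let $D=e_1$. Otherwise proceed as in (ii), but draw $S$, and $j$ when $Y\in S$, from $\{2,\dots,m\}$.

Since $\alpha/K<1/m$, we can choose $w\in(0,1)$ with $w+(1-w)\alpha/K=1/m$. By symmetry, all mean degrees are then $1/m$. Also $\mathbb ED(Y)=w\alpha+(1-w)/K>1/K$. So $B/A$ is strictly larger than in (ii).

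**Upper bound for $m\ge K^2$.** Let $c=(1-1/m)K/k$. Then $c\ge1$, and
$$\frac1m-\frac cK=1-c,\qquad c-\frac Km=K(c-1).$$
Given $\pi$, choose $\theta\in[0,1/K]$ such that
$$\sum_j(\pi_j-\theta)_+=m\zeta,\qquad\text{where }\zeta=1/K-\theta .$$
Such a $\theta$ exists by continuity: the left side is smaller at $\theta=0$ and at least as large at $\theta=1/K$. Define
$$b=1/m-c\zeta,\qquad p_j=b+c(\pi_j-\theta)_+ .$$

The $p_j$ sum to $1$. If $\zeta>0$, some $\pi_j$ exceeds $\theta$, so $m\zeta\le1-\theta=1-1/K+\zeta$. This gives $\zeta\le1/(cm)$. Hence $b\ge0$ and $p\in\Delta$.

We need two properties of $p$. First,
$$p_j\ge b+c(\pi_j-\theta)=1-c+c\pi_j.\tag{3}$$
Second, by Cauchy–Schwarz and $m\ge K^2$,
$$\sum_j\pi_j(\pi_j-\theta)_+=\theta m\zeta+\sum_j(\pi_j-\theta)_+^2\ge m\zeta(\theta+\zeta)=\frac{m\zeta}K\ge K\zeta ,$$
and therefore
$$kb+\langle\pi,p\rangle\ge Kb+cK\zeta=K/m.\tag{4}$$

Now fix a fiber, with reported set $S$ and degrees $d_j$ for $j\in S$. Let $r=1-\sum_{j\in S}d_j$ and $u=\min\{r,\min_{j\in S}d_j\}$. We claim that every $D$ in the fiber and every label $y$ satisfy
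$$cD(y)-\langle p,D\rangle\le\sum_{j\in S}\big(c\,\mathbb I(j=y)-p_j\big)(d_j-u)+u(c-p_y-kb).\tag{5}$$

- If $y\in S$, use $\sum_{j\in S}p_j\ge p_y+(k-1)b$ and $\sum_{j\notin S}p_jD(j)\ge br\ge bu$.
- If $y\notin S$, use $\sum_{j\in S}p_j\ge kb$ and $(c-p_y)D(y)\le(c-p_y)u$.

Apply Eq. (5) to $D_y$ and average over $y\sim\pi$. By Eqs. (3) and (4), the left side of Eq. (2) is at most
$$(c-1)\sum_{j\in S}(d_j-u)+u\Big(c-\frac Km\Big)=(c-1)(1-r+u)\le c-1 .$$
Lemma 1 completes the proof. ∎

### G Proof of Theorem 3

Write $M=M_r$ and $\kappa=\kappa_r$. Recall that $M(1-t)=1-M(t)$, that $M(t)\le t$ on $[0,1/2]$, and that $M(t)>t$ on $(1/2,1)$. So $\kappa>1$, and a maximizer $t^*$ satisfies $M(t^*)>t^*>1/2$.

Markov's inequality gives $\kappa\le2r/(r+1)<2$. The law of large numbers gives $\kappa_r\to2$. Also $\kappa_3=\max_t(3t-2t^2)=9/8$.

**Lower bound.** Let $Y$ be uniform. With probability $1/(2M(t^*))$, let $D$ give degree $t^*$ to the label other than $Y$. Otherwise let $D=e_Y$. The majority is then uniform and independent of $Y$, while $A=1/(2\kappa)$ and $B=1/2$. Apply Lemma 2.

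**Upper bound.** Let $t=D_x(2)$, and let $Z\in\{0,1\}$ indicate that label $2$ wins the vote. We have $M(t)\le\kappa t$ and $1-M(t)\le\kappa(1-t)$. Hence $t=M(t)/\kappa+\xi(1-1/\kappa)$ for some $\xi=\xi(x)\in[0,1]$.

Put $t'=Z/\kappa+\xi(1-1/\kappa)$. Since $\mathbb E[t'\mid x]=t$, replacing $D_x$ by $(1-t',t')$ changes the error of no classifier. Moreover, $t'$ lies in $[0,1-1/\kappa]$ if $Z=0$ and in $[1/\kappa,1]$ if $Z=1$. These intervals are disjoint because $\kappa<2$.

Let $\varphi$ collapse each interval to a point and be injective elsewhere. Observing $Z$ amounts to observing $\varphi$ of the new label distribution. Since $\delta(\varphi)=1-1/\kappa$, Theorems 5 and 6 give the factor $\kappa$. ∎

### H Proof of Theorem 7

Write the labels as $\pm1$, and let $\nu=\ln N/(8n\gamma^2)\le1$. An instance $x_0$ has mass $1-\nu$ and deterministic label $+1$. The remaining mass is uniform on the points $(\sigma,u)\in\{\pm1\}^N\times[U]$. The classifiers are $h_j(\sigma,u)=\sigma_j$, with $h_j(x_0)=+1$.

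Draw $I$ uniformly from $[N]$. Independently for each point, give $\sigma_I$ degree $1$ with probability $1/2+\gamma$, and degree $1/2-\tau$ otherwise. Below, $o(1)$ refers to $U\to\infty$ and $\tau\to0$, uniformly over learners. Using $h_I$,
$$(2+\gamma)\,\mathbb E\,\mathrm{OPT}\le\nu(2+\gamma)\big(\tfrac14-\tfrac\gamma2\big)+o(1)\le\nu\big(\tfrac12-\tfrac{3\gamma}4\big)+o(1).$$

Up to an event of probability $o(1)$, no point other than $x_0$ repeats among the training and test instances. So we may redraw the label distribution at each occurrence. The posterior $\omega$ of $I$ is then proportional to
$$L_j=\prod_t(1+2\gamma z_t\sigma_{t,j}),$$
where the product runs over the training instances other than $x_0$.

Let $V=(1+4\nu\gamma^2)^n\le\sqrt N$. Given $I=i$, we have $\mathbb EL_i=V$. The other $L_j$ are uncorrelated, with mean $1$ and second moment $V$. By Chebyshev's inequality, their sum is below $(N-1)/2$ with probability at most $4V/(N-1)$. Therefore
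$$\mathbb E\|\omega\|_2^2=\mathbb E\,\omega_I\le\frac{2V}{N-1}+\frac{4V}{N-1}\le\frac{12}{\sqrt N},$$
and so $\mathbb E\|\omega\|_2\le\sqrt{12}\,\gamma/7\le\gamma/2$.

At a fresh point, let $\bar f\in[-1,1]$ be the learner's mean prediction. Its expected loss is $\frac12-\frac\beta2\mathbb E[\bar f\sigma_I]$, where $\beta=\frac12+\gamma-2\tau(\frac12-\gamma)\in[0,1]$. Also
$$\mathbb E[\bar f\sigma_I]\le\mathbb E\Big|\sum_j\omega_j\sigma_j\Big|\le\mathbb E\|\omega\|_2\le\gamma/2 .$$
Thus $\mathbb ER(f_n)\ge\nu(\frac12-\frac\gamma4)-o(1)$. The average gap is at least $\nu\gamma/2-o(1)=\ln N/(16\gamma n)-o(1)$. Fix $U$ large and $\tau$ small. ∎

### I Proof of Theorem 8

**Lower bound.** Let $N=q+1$. Take the uniform distribution on $x_1,\dots,x_N$, which are the standard basis of $\mathbb R^q$ and the negative of its sum. Predicting label $2$ at $x$ requires $(w_2-w_1)\cdot x>0$. The points sum to zero, so every member of $\mathcal H_{\rm ME}$ fails to predict $2$ at one of them.

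In problem $i$, let $D_{x_j}=e_2$ for $j\ne i$, and let $D_{x_i}=(\frac12-\tau)e_1+(\frac12+\tau)e_2$. Choose $w_2$ with $w_2\cdot x_j=1$ for $j\ne i$, and set the other weights to zero. This shows $\mathrm{OPT}\le(\frac12+\tau)/N$.

All $N$ problems give the same sample law. Let $\epsilon_j$ be the probability that the output fails to predict $2$ at $x_j$, so that $\sum_j\epsilon_j\ge1$. For an $i$ minimizing $\epsilon_i$, we have $\sum_{j\ne i}\epsilon_j\ge1-1/N$. The expected error on problem $i$ is then at least $(\frac32-\frac1N-\tau)/N$. Let $\tau\to0$.

**Upper bound.** Let $z_x$ be the highest label and $L^*$ the Bayes error. Every classifier $h$ satisfies $R(h)\le L^*+\mathbb P(h(x)\ne z_x)$. It also satisfies $\mathbb P(h(x)\ne z_x)\le2R(h)$, because a label other than the highest has degree at most $1/2$. By uniform convergence, the empirical minimizer has expected error at most $L^*+2\,\mathrm{OPT}+o(1)\le3\,\mathrm{OPT}+o(1)$. ∎

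### J Proof of Theorem 9

Let $x=1$ have probability $\alpha$ and label distribution $(\frac12+\tau,\frac12-\tau)$. Let $x=\epsilon>0$ have probability $1-\alpha$ and label distribution $e_2$. Choose $\alpha\in(0,1)$ with $\alpha G>(1-\alpha)C$, and write $w=w_1-w_2$.

If the predicted degree of label $1$ is $\frac12+a$, the loss at $x=1$ is
$$F(a)=1-2a+\lambda_2\ell_\rho(2a)+\lambda_3|a-\tau| .$$
The loss at $x=\epsilon$ is nonnegative and continuous in the predicted degree. It equals $C$ when that degree is $\frac12$.

The function $F$ is strictly decreasing on $[-\frac12,\tau]$. Evaluating it at $0$ and $\frac12$ gives $F(-\frac12)-\min_{[0,1/2]}F\ge G$. By continuity, there is $a_0\in(0,\frac12)$ with
$$F(a_0)<F(0),\qquad\alpha\big(F(-\tfrac12)-F(a_0)\big)>(1-\alpha)C .$$
Let $w^*>0$ be the value of $w$ that produces $a_0$ at $x=1$. As $\epsilon\to0$, the expected loss is

- $\alpha F(a_0)+(1-\alpha)C+o(1)$ at $w=w^*$;
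- at least $\alpha F(0)+(1-\alpha)C-o(1)$ for $-\epsilon^{-1/2}\le w\le0$;
- at least $\alpha F(-\frac12)-o(1)$ for $w<-\epsilon^{-1/2}$.

Fix $\epsilon$ so small that $w^*$ beats every $w\le0$ by a positive gap. On this two-point problem the average training loss converges uniformly in $w$. The regularizer divided by $n$ is nonnegative, and tends to zero at any fixed $W$. So, with probability tending to $1$, every global minimizer has $w>0$.

Such a minimizer predicts label $1$ at both points and has error $\alpha(\frac12-\tau)+1-\alpha$. Any $w<0$ shows that $\mathrm{OPT}\le\alpha(\frac12+\tau)$. Let $\tau\to0$ and $(1-\alpha)/\alpha\uparrow G/C$. ∎

## References

[Anshelevich and Postl, 2017] E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. *Journal of Artificial Intelligence Research*, 58, 2017.

[Ben-David *et al.*, 2012] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

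[Blanc, 2026] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

[Bousquet *et al.*, 2019] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

[Cesa-Bianchi *et al.*, 1999] N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir, and H. U. Simon. Sample-efficient strategies for learning in the presence of noise. *Journal of the ACM*, 46(5), 1999.

[Cheng and Duchi, 2025] C. Cheng and J. Duchi. Some robustness properties of label cleaning. arXiv:2509.11379, 2025.

[Cheng *et al.*, 2022] C. Cheng, H. Asi, and J. Duchi. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.

[Cotter *et al.*, 2021] A. Cotter, A. K. Menon, H. Narasimhan, A. S. Rawat, S. J. Reddi, and Y. Zhou. Distilling double descent. arXiv:2102.06849, 2021.

[Freund and Schapire, 1997] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

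[Geng, 2016] X. Geng. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7), 2016.

[Lattimore and Szepesvári, 2020] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

[Meir *et al.*, 2012] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186, 2012.

[Rustichini, 1999] A. Rustichini. Minimizing regret: The general case. *Games and Economic Behavior*, 29, 1999.

[Sugiyama and Uchida, 2025] K. Sugiyama and M. Uchida. Learning from hard labels with additional supervision on non-hard-labeled classes. arXiv:2507.18098, 2025.

[Wang and Geng, 2021] J. Wang and X. Geng. Learn the highest label and rest label description degrees. In *IJCAI*, pages 3097–3103, 2021.

[Zhao and Zhu, 2023] Q. Zhao and B. Zhu. Towards the fundamental limits of knowledge transfer over finite domains. arXiv:2310.07838, 2023.
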